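Claude

*Autonomous unpublished manuscript*

UDC 517.51

# On the sets along which one can test whether a function is a difference of convex functions

Let $D\subset\mathbb R^n$ be a convex body. We determine all families of subsets of $D$ with the following property: a continuous function on $D$ is a difference of Lipschitz convex functions whenever it agrees with such a difference on each set of the family, with uniformly bounded Lipschitz constants. These are exactly the families whose members come arbitrarily close to a fixed positive proportion of every finite subset of $D$. For $n\ge2$ we also obtain a $C^1$ function which is a difference of convex functions on no ball, but agrees with one on every bounded set of upper box dimension less than $n$. Hence neither Prudnikov's inequality along curves nor representability along all DC hypersurfaces is a sufficient condition.

**Keywords:** DC functions, convex functions, test sets, variation of the derivative, dissection of convex bodies.

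## 1. Introduction

A function is called *DC* if it is a difference of two convex functions, and a mapping is called DC if its coordinates are. The problem of recognizing DC functions goes back to A. D. Aleksandrov [1]. In one variable the answer is classical: a Lipschitz function $f$ on $[a,b]$ is a difference of Lipschitz convex functions exactly when the variation $V(f';a,b)$ is finite.

In several variables it is natural to test $f$ on smaller sets. Straight lines do not suffice (see [3]). Veselý and Zajíček [3, Problem 6] asked whether $f$ is locally DC if $f\circ\varphi$ is DC for every DC curve $\varphi$. The answer is negative in some infinite-dimensional spaces [4]. Prudnikov [5] proposed a criterion in the plane based on convex curves. It was refuted in [6], where the problem is recorded as open in every $\mathbb R^n$, $n>1$.

The corrected criterion [7, Theorem 1] uses the boundaries $r:[0,\ell]\to\mathbb R^2$ of star-shaped domains, parametrized by arc length. It requires
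$$V(\Phi';0,\ell)\le c_1+c_2V(r';0,\ell),\qquad \Phi=f\circ r, \tag{1}$$
on these curves and on their systems of subarcs, with constants independent of $r$. Conditions along curves in $n$ variables are proposed in [8].

Two positive results on testing are well known. A locally DC function on an open convex set is DC (Hartman [2]). A continuous selection of finitely many DC functions is DC (the mixing lemma [3, Lemma 4.8]).

We consider an arbitrary family of test sets, in any dimension, and decide when it yields a criterion. It will follow that the criterion of [7] is not valid as stated.

A *convex body* is a compact convex set with nonempty interior. Fix a convex body $D\subset\mathbb R^n$, $n\ge1$. We write $|A|$ for volume, $\kappa$ for the volume of the unit ball, $B(x,\delta)$ for an open ball, and $E^\delta$ for the open $\delta$-neighbourhood of $E$. For a function defined on a nonempty set $E$, put
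$$[f]_E=\inf\{\operatorname{Lip}g+\operatorname{Lip}h:\ g,h:\mathbb R^n\to\mathbb R\text{ convex},\ f=g-h\text{ on }E\}\in[0,\infty].$$
This is a seminorm, possibly infinite. We may normalize $h$ to vanish at a point of $E$, and the Arzelà–Ascoli theorem then gives three facts:

- the infimum is attained when it is finite;
- $[f]_E$ is lower semicontinuous under pointwise convergence of $f$;
- $[f]_E$ is the supremum of $[f]_Z$ over finite $Z\subset E$.

A Lipschitz convex function on $D$ has a convex extension to $\mathbb R^n$ with the same constant. Thus $[f]_D<\infty$ means that $f$ is a difference of Lipschitz convex functions on $D$.

**Definition 1.** Let $\mathcal E$ be a nonempty family of nonempty subsets of $D$. Its *thickness* is
$$\theta(\mathcal E)=\inf_{Z,\delta}\ \max_{E\in\mathcal E}\frac{\#(Z\cap E^\delta)}{\#Z},$$
where $Z$ runs over the nonempty finite subsets of $D$ and $\delta>0$. Its *test constant* is
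$$K(\mathcal E)=\sup\{[f]_D:\ f\in C(D),\ [f]_E\le1\text{ for all }E\in\mathcal E\}.$$

In the infimum it is enough to take pairs with $Z^\delta\subset D$. Indeed, we can move the points by less than $\delta/2$ to distinct interior points, and replace $\delta$ by a sufficiently small $\delta'\le\delta/2$.

Fix any nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)\to0$ and $t/\omega(t)\to0$ as $t\to0$. Let $C^{1,\omega}$ be the Banach space of $C^1$ functions on $\mathbb R^n$ with finite norm
$$\|f\|_\omega=\sup|f|+\sup|\nabla f|+\sup_{x\ne y}\frac{|\nabla f(x)-\nabla f(y)|}{\omega(|x-y|)}.$$

**Theorem 1.** *For every family $\mathcal E$ as in Definition 1, the following are equivalent.*

*(a) A continuous function $f$ on $D$ is a difference of Lipschitz convex functions if and only if $\sup_{E\in\mathcal E}[f]_E<\infty$.*

*(b) $\theta(\mathcal E)>0$.*

*In that case*
$$\tfrac1{14}\,\theta(\mathcal E)^{-1/n}\le K(\mathcal E)\le 18\,\theta(\mathcal E)^{-2}. \tag{2}$$
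*If $\theta(\mathcal E)=0$, there is $f\in C^{1,\omega}$ with $[f]_E\le1$ for all $E\in\mathcal E$ and $[f]_D=\infty$.*

**Remark 1.** When $\theta(\mathcal E)=0$, replacing $[f]_E$ by another quantity does not help. Suppose that $Q_E(f)$ depends only on $f|_E$, and that $\sup_EQ_E(u)$ is bounded on $\{u:[u]_D\le1\}$. Then the function in the last assertion satisfies $\sup_EQ_E(f)<\infty$.

**Remark 2.** By Hartman's theorem, a function on an open convex set is DC if and only if $[f]_D<\infty$ for all convex bodies $D$ in that set. So Theorem 1 applies locally to general DC functions.

The proof has two parts. If $\theta>0$, we find a random DC function which equals $f$ at each given point with probability at least $\theta$, and we recover a decomposition of $f$ from its quantiles. For the converse, we place a small cluster of bumps near each of $N$ arbitrary points. The clusters are designed so that any $k$ of them together have seminorm at most $2k^{1/n}$, wherever they lie, while all $N$ have seminorm at least $N^{1/n}/7$. The design rests on a lemma about simultaneous dissection of convex bodies. Section 3 applies the results to curves and surfaces.

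## 2. Proof of the theorem

### Description of the decomposition

We begin with a form of the mixing lemma for ordered functions.

**Lemma 1.** *Let $F_1\ge\dots\ge F_m$ be convex $L$-Lipschitz functions on $D$. If $F$ is continuous and $F(x)\in\{F_1(x),\dots,F_m(x)\}$ for every $x$, then $F$ is convex and $L$-Lipschitz.*

**Proof.** By continuity, near a point $x$ the function $F$ uses only indices $k$ with $F_k(x)=F(x)$. Hence $|F(y)-F(x)|\le L|y-x|$ for $y$ near $x$. This holds at every point of every segment, so $F$ is $L$-Lipschitz.

Suppose $F$ is not convex. After subtracting one affine function from all the functions, we find a segment on which $F$ vanishes at the ends and has a positive maximum. Let $x$ be the last maximum point, and let $k$ be the largest index with $F_k(x)=F(x)$. Near $x$ on the segment,
$$F_k\le F\le F(x)=F_k(x).$$
A convex function is constant near an interior local maximum. So $F$ is constant near $x$, contrary to the choice of $x$. $\square$

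Assume $\theta=\theta(\mathcal E)>0$. Let $f\in C(D)$ satisfy $[f]_E\le1$ for all $E\in\mathcal E$.

**Step 1: a random test set.** *For each nonempty finite $Z\subset D$ and $\delta>0$ there is a finitely supported probability on $\mathcal E$ under which every $z\in Z$ belongs to $E^\delta$ with probability at least $\theta$.*

There are only finitely many sets $Z\cap E^\delta$. By the minimax theorem for matrix games, it suffices to show that $\max_E\mu(Z\cap E^\delta)\ge\theta$ for each probability $\mu$ on $Z$. By continuity we may assume $\mu(z)=k_z/N$ with integers $k_z$. Replace each $z$ by $k_z$ points of $D\cap B(z,\delta/2)$, all distinct. Definition 1, applied to these $N$ points and to $\delta/2$, gives the required $E$.

**Step 2: a random DC function.** Let $\mathcal K$ be the set of pairs $(g,h)$ of convex functions on $D$ with
$$\operatorname{Lip}g+\operatorname{Lip}h\le1,\qquad |g|,|h|\le\max|f|+\operatorname{diam}D.$$
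It is compact in the uniform metric. For each $E\in\mathcal E$ it contains a pair with $g-h=f$ on $E$.

Apply Step 1 to a finite $1/j$-net of $D$, with $\delta=1/j$. We obtain probabilities $\pi_j$ on $\mathcal K$ such that
$$\pi_j\{|g(x)-h(x)-f(x)|\le\varepsilon_j\}\ge\theta\qquad(x\in D),$$
where $\varepsilon_j=2/j+\sup_{|x-y|\le2/j}|f(x)-f(y)|\to0$. Let $\pi$ be a weak limit of a subsequence. For each $\varepsilon>0$ the set $\{|g(x)-h(x)-f(x)|\le\varepsilon\}$ is closed, so its $\pi$-measure is at least $\theta$. Letting $\varepsilon\to0$, we get
$$\pi\{(g,h):g(x)-h(x)=f(x)\}\ge\theta\qquad\text{for every }x\in D. \tag{3}$$

**Step 3: averaged quantiles.** We use the convexity of integrated quantiles, familiar from conditional value-at-risk [9]. Differences of such integrals were used to represent quantiles in [10].

Put $m=\lceil2/\theta\rceil\le3/\theta$. For $k=0,\dots,m$ define
$$H_k(x)=\sup_\phi\int_{\mathcal K}\big(\phi\, g(x)+(1-\phi)h(x)\big)\,d\pi,$$
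where $\phi:\mathcal K\to[0,1]$ runs over the measurable functions with $\int\phi\,d\pi=k/m$. Each $H_k$ is convex and $1$-Lipschitz.

Let $q_x:(0,1)\to\mathbb R$ be the nonincreasing rearrangement of the random variable $g(x)-h(x)$. The supremum is attained by placing $\phi$ on the largest values of this variable, fractionally on the threshold level. Therefore
$$H_k(x)=\int h(x)\,d\pi+\int_0^{k/m}q_x(s)\,ds.$$
Thus $u_k(x)=m(H_k(x)-H_{k-1}(x))$ is the mean of $q_x$ over $((k-1)/m,k/m)$, and $u_1\ge\dots\ge u_m$. By (3), $q_x=f(x)$ on an interval of length at least $2/m$. Hence for each $x$ there is $k$ with $f(x)=u_k(x)$.

Let $H=m(H_0+\dots+H_{m-1})$. The function $H$ and each function $u_k+H$ are $m$ times a sum of $m$ convex $1$-Lipschitz functions. By Lemma 1, $f+H$ is convex and $m^2$-Lipschitz. So
$$f=(f+H)-H,\qquad [f]_D\le2m^2\le18\,\theta^{-2}.$$
This is the upper bound in (2). Since $[f]_E\le[f]_D$ always holds, (b) implies (a).

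### Simultaneous dissections

A *cut* replaces a tuple $(A_1,\dots,A_J)$ of compact sets by the two tuples
$$\big(A_j\cap\{v:e\cdot v\le s_j\}\big)_{j},\qquad \big(A_j\cap\{v:e\cdot v\ge s_j\}\big)_{j}.$$
The vector $e\ne0$ is common to all the sets, but the levels $s_j$ are arbitrary. A *dissection* is the list of tuples obtained by finitely many successive cuts, each applied to one of the current tuples.

For two compact sets let
$$w(A,B)=\sup\sum_p|T_p|.$$
The supremum is over all dissections $(A_p,B_p)_p$ of $(A,B)$ and all choices of sets $T_p$, each empty or a convex body, having a translate in $A_p$ and a translate in $B_p$.

The function $w$ is symmetric, monotone under inclusion, and unchanged when either argument is translated. Also $w(T,T)=|T|$ for a convex body $T$, and
$$w(A,B)\ge\sum_pw(A_p,B_p)\quad\text{for every dissection.} \tag{4}$$

**Lemma 2.** *For convex bodies, $w(A,B)=\min(|A|,|B|)$.*

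**Proof.** Only the lower bound needs proof. All boxes below have edges parallel to the coordinate axes.

*Two boxes of equal volume.* For $\Lambda=\operatorname{diag}(d_1,\dots,d_n)$ with $d_i>0$ and $\det\Lambda=1$, put
$$\alpha(\Lambda)=\inf_{Q\text{ a box}}\frac{w(Q,\Lambda Q)}{|Q|}.$$
Intersecting two boxes with a common corner gives
$$\alpha(\Lambda)\ge\prod_i\min(1,d_i). \tag{5}$$
Cut a convex body $T$ along a fine coordinate grid, and cut $\Lambda T$ along the image grid. By (4), as the mesh tends to zero we obtain
$$w(T,\Lambda T)\ge\alpha(\Lambda)|T|. \tag{6}$$

We claim that $\alpha(\Lambda)\ge\alpha(\Lambda')$ if $\Lambda'$ arises from $\Lambda$ by replacing two entries, say $d_1$ and $d_2$, by $d=\sqrt{d_1d_2}$.

Write $\Lambda=\operatorname{diag}(d_1,d_2,\Lambda_0)$ and, after a translation, $Q=R\times Q_0$ with $R=[0,a_1]\times[0,a_2]$. For $n=2$ the last factor is absent. In the first two variables use the coordinates $y_i=x_i/(a_i\sqrt{d_i})$, and let $*$ interchange $y_1$ and $y_2$. In these coordinates
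$$R=[0,d_1^{-1/2}]\times[0,d_2^{-1/2}],\qquad \operatorname{diag}(d_1,d_2)R=[0,d_1^{1/2}]\times[0,d_2^{1/2}]=d\,R^*.$$
Cut $R$ into strips $R_i$ by the lines $y_1+y_2\in\eta\mathbb Z$. The parallel lines $y_1+y_2\in d\eta\mathbb Z$ cut $d\,R^*$ into the strips $d\,R_i^*$, in the same order.

In the strips $R_i$ inscribe rectangles $T_i$ with sides parallel to the lines $y_1=\pm y_2$, so that their total area tends to that of $R$ as $\eta\to0$. The map $*$ preserves $y_1+y_2$ and reverses $y_1-y_2$. Hence $T_i^*$ is a translate of $T_i$, and $(d\,T_i^*)\times\Lambda_0Q_0$ is a translate of $\Lambda'(T_i\times Q_0)$. By (4) and (6),
$$w(Q,\Lambda Q)\ge\sum_iw\big(T_i\times Q_0,\Lambda'(T_i\times Q_0)\big)\ge\alpha(\Lambda')\sum_i|T_i\times Q_0|.$$
Letting $\eta\to0$ proves the claim.

Apply the claim repeatedly to the largest and smallest entries. Since $\sum\log d_i=0$, each step decreases $\sum(\log d_i)^2$ by
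$$\tfrac12(\log d_{\max}-\log d_{\min})^2\ge\tfrac1{2n}\sum_i(\log d_i)^2.$$
So the matrices tend to the identity, and (5) gives $\alpha(\Lambda)\ge1$. For $n=1$ this inequality is immediate.

*Unions of boxes.* We use the induction from Hadwiger and Ohmann's proof of the Brunn–Minkowski inequality [11]. Let $A$ and $B$ be finite unions of nonoverlapping boxes, with $|A|=|B|$. We prove $w(A,B)\ge|A|$ by induction on the total number of boxes. The case of one box each has been settled.

If $A$, say, has at least two boxes, cut it by a hyperplane orthogonal to a coordinate axis which separates the interiors of two of them. Cut $B$ by a parallel hyperplane so that corresponding parts have equal volumes. After degenerate boxes are discarded, each of the two new pairs has fewer boxes in total. Now (4) completes the induction.

Finally, convex bodies $A$ and $B$ contain such unions of any common volume less than $\min(|A|,|B|)$. $\square$

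### Convex functions with prescribed quadratic parts

**Definition 2.** A *pattern* $\Pi$ is a finite family of disjoint convex bodies $P_i$ with weights $\lambda_i>0$. Its *mass* is $\sum\lambda_i^n|P_i|$. A convex body $A$ *carries* $\Pi$ if there is a convex $G:\mathbb R^n\to\mathbb R$ such that

- all subgradients of $G$ lie in a compact subset of $\operatorname{int}A$;
- $G(x)-\lambda_i|x|^2/2$ is affine on $P_i$ for each $i$.

If $A$ carries $\Pi$, so does every convex body containing a translate of $A$, since a linear function can be added to $G$. For $t>0$, let $z+t\Pi$ be the pattern with bodies $z+tP_i$ and weights $\lambda_i/t$. It has the same mass as $\Pi$.

Given a convex body $A$, a finite set $Y\subset\mathbb R^n$ and numbers $(c_z)_{z\in Y}$, define the cells
$$A_z=\{v\in A:\ v\cdot z-c_z\ge v\cdot z'-c_{z'}\text{ for all }z'\in Y\}. \tag{7}$$

**Lemma 3.** *Suppose that each $A_z$ is a convex body carrying a pattern $\Pi_z$. Then $A$ carries $\bigcup_{z\in Y}(z+t\Pi_z)$ for all sufficiently small $t>0$.*

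**Proof.** Take functions $G_z$ as in Definition 2, with $G_z(0)=0$ and with subgradients in compact sets $C_z\subset\operatorname{int}A_z$. For $z'\ne z$ the inequalities in (7) are strict on $C_z$. So there is $\eta>0$ with
$$c_z+v\cdot(z'-z)\le c_{z'}-\eta\qquad(v\in C_z,\ z'\ne z).$$
The functions $G_{z,t}(x)=c_z+tG_z((x-z)/t)$ have subgradients in $C_z$. Therefore
$$G_{z,t}(z)=c_z,\qquad G_{z,t}(z')\le c_{z'}-\eta\quad(z'\ne z).$$
Their Lipschitz constants do not depend on $t$. Hence $G=\max_zG_{z,t}$ equals $G_{z,t}$ on a ball about $z$ whose radius does not depend on $t$. For small $t$ this ball contains the bodies of $z+t\Pi_z$, and bodies belonging to different $z$ are disjoint. The subgradients of $G$ lie in the convex hull of $\bigcup C_z$, which is a compact subset of $\operatorname{int}A$. $\square$

The pattern in Lemma 3 does not involve $A$ or the numbers $c_z$. This allows one pattern to serve many bodies at once.

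**Lemma 4.** *Let $A_1,\dots,A_J$ be convex bodies and $0<M<\min_j|A_j|$. Some pattern of mass greater than $M$ is carried by all of them.*

**Proof.** For $J=1$, take a convex body $P\subset\operatorname{int}A_1$ with $|P|>M$, and give it weight $1$. The function
$$G(x)=\max_{v\in P}\big(v\cdot x-|v|^2/2\big)$$
has its subgradients in $P$ and equals $|x|^2/2$ on $P$.

Let $J\ge2$, and let $A_1$ have the least volume. Lemma 2 gives a dissection of $(A_1,A_2)$ and sets $T_p$ with $M<\sum|T_p|\le|A_1|$.

Extend this dissection to $A_3,\dots,A_J$, using the same normals. Choose the levels so that every piece has volume at least the sum of the $|T_p|$ descending from its tuple. This holds at the start and can be maintained, because the volume cut off depends continuously on the level. The final pieces then satisfy $|A_{j,p}|\ge|T_p|$.

For each nonempty $T_p$, apply the induction hypothesis to the $J-1$ bodies $T_p,A_{3,p},\dots,A_{J,p}$. We obtain patterns $\Pi_p$ of total mass greater than $M$, with $\Pi_p$ carried by all of $A_{1,p},\dots,A_{J,p}$.

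Now undo the cuts in reverse order. Consider a cut with normal $e$ and levels $s_j$ whose lower and upper tuples carry $\Pi^-$ and $\Pi^+$. Apply Lemma 3 to the $j$th uncut body, with $Y=\{0,e\}$, $c_0=0$ and $c_e=s_j$. For small $t$, all $J$ uncut bodies carry the same pattern
$$t\Pi^-\cup(e+t\Pi^+),$$
whose mass is the sum of the two masses. If only one of the two tuples has been assigned a pattern, keep that pattern. If neither has, assign none. At the end we have the required pattern. $\square$

### Necessity

**Lemma 5.** *Let $Z\subset\mathbb R^n$ be finite and nonempty, and let $\delta,\varepsilon>0$. There is $f\in C^2(\mathbb R^n)$, supported in $Z^\delta$, such that $\|f\|_\omega\le\varepsilon$ and*
$$[f]_{Z^\delta}\ge\tfrac17(\#Z)^{1/n},\qquad [f]_E\le2\big(\#(Z\cap E^\delta)\big)^{1/n}\quad\text{for every nonempty }E\subset\mathbb R^n.$$

**Proof.** *Cells of equal volume.* For nonempty $Y\subset Z$, let $A(Y)$ be the closed ball about $0$ of radius $(\#Y)^{1/n}$. The numbers $c_z$, $z\in Y$, can be chosen so that all the cells (7) of $A(Y)$ have volume $\kappa$. This is a known Minkowski-type theorem [12], and we recall the argument. The function
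$$\Psi(c)=\int_{A(Y)}\max_{z\in Y}(v\cdot z-c_z)\,dv+\kappa\sum_{z\in Y}c_z$$
does not change when one constant is added to all $c_z$. On $\{\min c_z=0\}$ it is at least $\kappa\sum c_z-\text{const}$, so it attains its minimum. Since ties occur on a null set, $\partial\Psi/\partial c_z=\kappa-|A(Y)_z|$. These derivatives vanish at the minimum.

*Construction.* Apply Lemma 4 to the finitely many cells $A(Y)_z$, for all $Y$ and all $z\in Y$. They carry a common pattern $\Pi$ of mass greater than $(6/7)^n\kappa$. By Lemma 3, we can fix $t>0$ so that every $A(Y)$ carries
$$\Pi_Y=\bigcup_{z\in Y}(z+t\Pi),$$
and the bodies of $z+t\Pi$ lie in $B(z,\delta)$. Let $G_Y$ be the corresponding convex function. Then $\operatorname{Lip}G_Y\le(\#Y)^{1/n}$.

Let $\rho>0$. By Vitali's covering theorem, the interiors of the bodies of $\Pi_Z$ contain finitely many disjoint closed balls $\overline B(x_i,\rho_i)$, with $\rho_i\le\rho$, such that
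$$\sum_i\lambda_i^n\rho_i^n\ge(6/7)^n\,\#Z. \tag{8}$$
Here $\lambda_i$ is the weight of the body containing the $i$th ball. Put
$$b(x)=\tfrac16(1-|x|^2)_+^3,\qquad f(x)=-\sum_i\lambda_i\rho_i^2\,b\Big(\frac{x-x_i}{\rho_i}\Big).$$
The function $b$ is $C^2$. For $|x|=s\le1$, its Hessian has radial eigenvalue $(1-s^2)(5s^2-1)$ and tangential eigenvalues $-(1-s^2)^2$. Thus $\|\nabla^2f\|\le\lambda_i$ on the $i$th ball.

Let $\lambda$ be the largest weight of $\Pi_Z$. It does not depend on $\rho$. We have $|f|\le\lambda\rho^2$, $|\nabla f|\le\lambda\rho$ and
$$|\nabla f(x)-\nabla f(y)|\le\lambda\min(|x-y|,2\rho).$$
So $\|f\|_\omega\le\lambda\big(\rho^2+\rho+\sup_{s\le2\rho}s/\omega(s)\big)$, which is at most $\varepsilon$ for small $\rho$.

*Upper estimate.* Let $Y=Z\cap E^\delta$. If $Y$ is empty, then $f=0$ on $E$. Otherwise $f=f_Y$ on $E$, where $f_Y$ is the part of the sum belonging to $\Pi_Y$.

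In the interior of each body of $\Pi_Y$, the function $G_Y+f_Y$ has a nonnegative Hessian. Off the closed balls it equals $G_Y$. It is therefore locally convex, and hence convex. Its Lipschitz constant is at most that of $G_Y$, because on each line its slopes lie between its slopes at infinity, which are those of $G_Y$. The decomposition $f_Y=(G_Y+f_Y)-G_Y$ gives $[f]_E\le2(\#Y)^{1/n}$.

*Lower estimate.* We measure the set of subgradients, as in Aleksandrov's maximum principle. Let $f=g-h$ on $Z^\delta$, with $g,h$ convex and Lipschitz on $\mathbb R^n$, and choose $\xi_i\in\partial h(x_i)$. We have $f(x_i)=-\lambda_i\rho_i^2/6$, and $f=0$ on the sphere $|x-x_i|=\rho_i$. On this sphere, therefore,
$$g(x)-g(x_i)\ge\xi_i\cdot(x-x_i)+\lambda_i\rho_i^2/6.$$
If $|v-\xi_i|<\lambda_i\rho_i/6$, the convex function $g(x)-v\cdot x$ is strictly larger on the sphere than at its centre. It then attains its minimum over $\mathbb R^n$, and all its minimum points lie in $B(x_i,\rho_i)$.

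It follows that the balls $B(\xi_i,\lambda_i\rho_i/6)$ are pairwise disjoint and consist of subgradients of $g$. Comparing volumes and using (8), we obtain
$$(\operatorname{Lip}g)^n\ge6^{-n}\sum_i\lambda_i^n\rho_i^n\ge7^{-n}\,\#Z.\qquad\square$$

The last lemma is the usual condensation of singularities.

**Lemma 6.** *Let $\mathcal F$ be a family of nonempty subsets of $\mathbb R^n$, with weights $0<a(E)<\infty$, and put*
$$\|f\|_X=\|f\|_\omega+\sup_{E\in\mathcal F}\,[f]_E/a(E).$$
*Suppose that each of countably many seminorms $[\,\cdot\,]_{S_j}$ is unbounded on $\{\|f\|_X\le1\}$. Then some $f$ with $\|f\|_X\le1$ has $[f]_{S_j}=\infty$ for all $j$.*

**Proof.** By lower semicontinuity, $X=\{f:\|f\|_X<\infty\}$ is a Banach space, and the sets $\{f\in X:[f]_{S_j}\le k\}$, $k\in\mathbb N$, are closed. They are convex and symmetric and contain no ball about $0$, so they have empty interior. By Baire's theorem they do not cover $X$. Normalize a function outside their union. $\square$

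We now finish the proof of Theorem 1. Let $\theta'>\theta(\mathcal E)$. Choose $Z$ and $\delta$ with $Z^\delta\subset D$ and
$$\#(Z\cap E^\delta)\le\theta'\,\#Z\qquad(E\in\mathcal E).$$
Apply Lemma 5 with $\varepsilon=2(\theta'\#Z)^{1/n}$, and divide the resulting function by $\varepsilon$. We obtain $f$ with
$$\|f\|_\omega\le1,\qquad \sup_{E\in\mathcal E}[f]_E\le1,\qquad [f]_D\ge\tfrac1{14}(\theta')^{-1/n}.$$
Letting $\theta'\downarrow\theta(\mathcal E)$ proves the lower bound in (2). If $\theta(\mathcal E)=0$, Lemma 6 applies with $\mathcal F=\mathcal E$, $a\equiv1$ and the single set $D$. It gives the last assertion of the theorem, so (a) fails. Theorem 1 is proved. $\square$

## 3. Geometric interpretation of Theorem 1

Thickness is bounded by volume. Take $Z=D\cap\eta\mathbb Z^n$ and let $\eta\to0$. Then $\eta^n\#Z\to|D|$, while $\eta^n\#(Z\cap E^\delta)\le|E^{2\delta}|$ once $\eta\sqrt n\le\delta$. Hence
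$$\theta(\mathcal E)\le\frac1{|D|}\,\inf_{\delta>0}\ \sup_{E\in\mathcal E}|E^\delta|. \tag{9}$$

**Corollary 1.**

*(i) Let $S\subset\mathbb R^n$ be compact and nonempty. The family of all nonempty sets $(S+a)\cap D$, $a\in\mathbb R^n$, has property (a) if and only if $|S|>0$.*

*(ii) For $n\ge2$, no family of curves of uniformly bounded length has property (a).*

*(iii) For $n=2$, the family of boundaries of star-shaped polygons in $D$ has property (a).*

**Proof.** If $|S|>0$, choose $a$ uniformly in $D-S$. Each $z\in D$ lies in $S+a$ with probability $|S|/|D-S|$, so $\theta\ge|S|/|D-S|$. If $|S|=0$, then $|S^\delta|\to0$, and (9) gives $\theta=0$. Assertion (ii) also follows from (9).

For (iii), let $Z\subset\operatorname{int}D$ be finite. Choose $O\in\operatorname{int}D\setminus Z$ on no line through two points of $Z$. Add three points of $D$, on new rays from $O$, whose triangle contains $O$ in its interior. Joining all the points in order of polar angle gives a star-shaped polygon whose boundary contains $Z$. Thus $\theta=1$. $\square$

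In (i) the set $S$ may be nowhere dense. Then no countable subfamily covers $D$, so neither Hartman's theorem nor the mixing lemma applies. Assertion (iii) is elementary, but it shows that the curves of [7] do give a criterion when (1) is replaced by a uniform bound for $[f]_E$.

**Remark 3.** The exponent $1/n$ in (2) cannot be increased. Let $\mathcal E=\{D\cap B(x,\rho):x\in D\}$, so that $\theta\le\kappa\rho^n/|D|$ by (9). If $[f]_E\le1$ for all $E\in\mathcal E$, then $f$ is $1$-Lipschitz. Write $f=g_x-h_x$ on $D\cap B(x,\rho)$, with $g_x,h_x$ convex and $1$-Lipschitz and $h_x(x)=0$. For $y\in D$,
$$f(y)=\sup_{x\in D}\Big(g_x(y)-\tfrac2\rho|y-x|^2\Big)-\sup_{x\in D}\Big(h_x(y)-\tfrac2\rho|y-x|^2\Big),$$
because in both suprema the terms with $|x-y|\ge\rho$ do not exceed the term $x=y$. Adding $2|y-y_0|^2/\rho$, with $y_0\in D$, makes both suprema convex. Hence
$$K(\mathcal E)\le2+8\rho^{-1}\operatorname{diam}D\le C(D)\,\theta^{-1/n}.$$
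We do not know whether the exponent $2$ in (2) is optimal.

Next we show that a single function passes the test on all sets whose neighbourhoods shrink at a prescribed rate, however slow.

**Theorem 2.** *Let $\gamma:(0,1]\to(0,\infty)$ satisfy $\gamma(\delta)\to0$ as $\delta\to0$. There is $f\in C^{1,\omega}$ which is DC on no open ball of $\mathbb R^n$, although*
$$[f]_E\le\sup_{0<\delta\le1}\left(\frac{|E^\delta|}{\gamma(\delta)}\right)^{1/n}\qquad\text{for every nonempty }E\subset\mathbb R^n. \tag{10}$$

**Proof.** Let $a(E)$ be the right side of (10), and let $\mathcal F$ consist of the nonempty sets with $a(E)<\infty$. Fix an open ball $S$. For small $\delta$, the set
$$Z=\{z\in2\delta\mathbb Z^n:B(z,\delta)\subset S\}$$
has at least $c_S\delta^{-n}$ points, where $c_S>0$. The balls $B(z,\delta)$ with $z\in Z\cap E^\delta$ are disjoint and lie in $E^{2\delta}$. So
$$\kappa\delta^n\,\#(Z\cap E^\delta)\le a(E)^n\gamma(2\delta)\qquad(E\in\mathcal F).$$
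Apply Lemma 5 with $\varepsilon=2\delta^{-1}(\gamma(2\delta)/\kappa)^{1/n}$. In the notation of Lemma 6, the resulting function satisfies $\|f\|_X\le2\varepsilon$ and $[f]_S\ge c_S^{1/n}/(7\delta)$. Thus $[f]_S/\|f\|_X\to\infty$ as $\delta\to0$.

Lemma 6 now gives $f$ satisfying (10), with $[f]_S=\infty$ for all balls of rational centre and radius. Convex functions are locally Lipschitz, so $f$ is DC on no ball. $\square$

**Remark 4.** The modulus $\omega(t)=t$ is impossible, since a function with Lipschitz gradient is DC. Nor can one require $[f]_E<\infty$ for all compact null sets. Indeed, if $f$ is DC on no ball, there are finite sets $Z_k\subset B(0,1/k)$ with $[f]_{Z_k}\ge k$. Then $[f]_E=\infty$ on the countable compact set $E=\{0\}\cup\bigcup_kZ_k$.

**Corollary 2.** *For every $n\ge2$ there is $f\in C^{1,\omega}$, DC on no open ball, with the following properties.*

*(i) On every bounded set of upper box dimension less than $n$, the function $f$ agrees with a difference of Lipschitz convex functions on $\mathbb R^n$. This includes all rectifiable curves and all compact Lipschitz hypersurfaces.*

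*(ii) If $k<n$, $U\subset\mathbb R^k$ is open and convex, and $\varphi:U\to\mathbb R^n$ is DC, then $f\circ\varphi$ is DC.*

*(iii) Inequality (1) holds for every curve in $D$ parametrized by arc length, with constants depending only on $n$ and $\operatorname{diam}D$.*

**Proof.** Take $\gamma(\delta)=1/\log(e/\delta)$ in Theorem 2. A set as in (i) satisfies $|E^\delta|\le C\delta^\beta$ for some $\beta>0$ and all $\delta\le1$. So the right side of (10) is finite.

The mapping $\varphi$ in (ii) is locally Lipschitz. Hence the image of a closed ball in $U$ has upper box dimension at most $k$. By (i), $f\circ\varphi$ agrees locally with $u\circ\varphi$ for some DC function $u$. By Hartman's theorems [2], a composition of locally DC mappings is locally DC, and a locally DC function on $U$ is DC. This proves (ii).

For (iii) we may assume $V(r';0,\ell)<\infty$. The variation of a derivative on an open interval is then understood as the total mass of the distributional second derivative. Let $I\subset(0,\ell)$ be an open interval, and put $V_I=V(r';I)$. Choose a convex $\psi$ on $I$ with $\psi''=|r''|$ and $0\le\psi'\le V_I$.

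For $|v|\le L$, the function $v\cdot r+L\psi$ is convex. Taking a supremum over supporting affine functions, we see that $g\circ r+L\psi$ is convex for every convex $L$-Lipschitz $g$. Its derivative lies in $[-L,L+LV_I]$, so $V((g\circ r)';I)\le2L(1+V_I)$. Therefore
$$V(\Phi';I)\le2\,[f]_{r(I)}\,(1+V_I).$$
If $I$ has length at most $1$, then $|r(I)^\delta|\le C_n\delta$ for $\delta\le1$, and (10) gives $[f]_{r(I)}\le C_n'$. Cover $(0,\ell)$ by at most $2\ell+1$ such intervals, with each point in at most two of them. Summing, we get
$$V(\Phi';0,\ell)\le2C_n'\big(2\ell+1+2V(r';0,\ell)\big).$$
Finally, integration by parts gives
$$\ell=\int_0^\ell(r-r(0))'\cdot r'\,dt\le\operatorname{diam}D\,\big(1+V(r';0,\ell)\big),$$
and (1) follows. $\square$

Part (ii) answers [3, Problem 6] in the negative in every $\mathbb R^n$, $n\ge2$, even when DC curves are replaced by DC mappings of $n-1$ variables.

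We end by comparing these results with [7, Theorem 1]. If its condition is read as (1) on each curve and each subarc, then (iii) shows that it is not sufficient. If instead both variations are summed over arbitrary systems of disjoint subarcs, with a single constant $c_1$, then it is not necessary. To see this, take $f(x)=|x|^2$ and the middle halves of the sides of a star-shaped polygon. The right side equals $c_1$, while the left side equals the perimeter, which can be arbitrarily large.
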